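# A Complexity Dichotomy for Barrier Projections in Safe Diffusion Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion planner can be made safe by projecting each denoising iterate onto the trajectories that satisfy discrete control barrier function (DCBF) inequalities. This paper asks for which obstacles that nonconvex projection can be computed, and settles the question for balls in every dimension $d\ge2$. If the centres lie in a hyperplane, one second-order cone program gives the global projection. For every other fixed arrangement, and every fixed barrier rate in $(0,1)$, computing the projection to high accuracy is NP-hard. Thus any two discs in the plane are easy, and any three with non-collinear centres are hard. The same condition decides whether imposing the inequalities in expectation on a Gaussian step reproduces the projection as the noise vanishes. Finally, replacing the barriers by their minimum preserves safety and gives a polynomial-time projection for every fixed arrangement.

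## 1 Introduction

Diffusion models plan by denoising whole trajectories [2], and constraints can be added to a trained model by projecting after each reverse step [3]. The Constrained Diffusers of Zhang, Zhao, Papachristodoulou and Umenberger [1] apply this idea to DCBFs [4]. They impose the barrier inequality directly between consecutive planned states, and recover actions afterwards from an inverse dynamics model. The resulting projection involves no dynamics and no input bounds.

This projection can still be expensive. In the locomotion experiments of [1], it takes about $0.9$ seconds per diffusion step, against $0.003$ seconds for methods that impose the constraints in expectation. It is natural to ask whether such a cost can be inherent. Plain obstacle avoidance splits into one small problem per state. The DCBF inequalities add only a limit on how quickly each obstacle may be approached.

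We show that this limit changes the complexity, and we identify exactly when. Our contributions are the following.

- We prove a dichotomy for ball obstacles. The projection has an exact convex formulation if the centres lie in a hyperplane, and is NP-hard otherwise. Hardness holds for each arrangement separately, whatever the radii.
- We show that the same geometric condition governs the small-noise limit of the expectation-constrained formulation. When it fails, the limit can collide with positive probability.
- We give a polynomial-time global projection for the merged barrier $\min_j h_j$, for every fixed arrangement.

The results are theoretical, and complete proofs are in the appendices.

## 2 Background

### 2.1 Discrete Control Barrier Functions

An *arrangement* is a finite family of balls in $\mathbb R^d$ with rational centres $c_j$ and rational squared radii $r_j^2>0$. Its barriers are

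$$h_j(x)=|x-c_j|^2-r_j^2=|x|^2-2c_j\cdot x+b_j .$$

A state is *safe* if every $h_j$ is nonnegative there. Fix a rational rate $\alpha\in(0,1)$ and put $\gamma=1-\alpha$. Given a safe initial state $x^0$, a trajectory $x=(x^1,\dots,x^N)$ has *slacks*

$$S_j^\tau=h_j(x^\tau)-\gamma h_j(x^{\tau-1})=|x^\tau|^2-\gamma|x^{\tau-1}|^2-2c_j\cdot(x^\tau-\gamma x^{\tau-1})+\alpha b_j. \tag{1}$$

The DCBF set is $\mathcal C=\{x:S_j^\tau\ge0\text{ for all }j,\tau\}$. It is closed and contains the constant trajectory. All its trajectories consist of safe states.

### 2.2 Constrained Sampling

An unconstrained reverse step produces a trajectory $z$, which the projected method replaces by a nearest point of $\mathcal C$. The primal-dual and augmented Lagrangian methods [1, 5] start instead from a reference law $p$ and aim at

$$\operatorname*{arg\,min}_q\ \mathrm{KL}(q\,\|\,p)\quad\text{s.t.}\quad \mathbb E_q[S_j^\tau]\ge0\ \text{ for all }j,\tau. \tag{2}$$

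## 3 Problem Statement

The input of the *projection problem* is a safe rational $x^0$, rational targets $z^1,\dots,z^N$ and a rational accuracy $\varepsilon>0$, all written in binary. The task is to compute

$$J^*=\min_{x\in\mathcal C}J(x),\qquad J(x)=\sum_{\tau=1}^N|x^\tau-z^\tau|^2, \tag{3}$$

to within $\varepsilon$. Our lower bounds apply to this value alone. Our algorithms also return a feasible trajectory whose cost is within $\varepsilon$ of optimal.

*Remark 1.* For $\alpha=1$ the constraints reduce to $h_j(x^\tau)\ge0$. For a fixed arrangement, (3) then splits into $N$ problems of constant size. The hardness below therefore comes from the barrier's coupling of consecutive states.

## 4 The Dichotomy

### 4.1 Centres in a Hyperplane

Both $J$ and the slacks are affine in the pairs $(x^\tau,|x^\tau|^2)$. For $\tau\ge1$, replace these pairs by variables $(y^\tau,s_\tau)$, and call the resulting affine functions $\tilde J$ and $\tilde S_j^\tau$. This gives the second-order cone relaxation

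$$\tilde J^*=\min\tilde J(y,s)\quad\text{s.t.}\quad \tilde S_j^\tau\ge0,\quad s_\tau\ge|y^\tau|^2. \tag{4}$$

**Theorem 4.1.** *If the centres lie in a hyperplane, then $\tilde J^*=J^*$. The projection problem is then solvable in polynomial time, even when $d$, $\alpha$ and the arrangement are part of the input.*

The projection is recovered by moving each $y^\tau$ along the normal of the hyperplane (Appendix A). The hypothesis covers any $d$ balls in $\mathbb R^d$, and any number of spheres centred on a ground plane. The recovery acts on each time separately, so it also covers moving balls whose centres lie in some hyperplane at each time.

### 4.2 Centres in No Hyperplane

Our main result is that there is no other tractable case unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.2.** *Fix $d\ge2$, a rational $\alpha\in(0,1)$, and any arrangement in $\mathbb R^d$ whose centres lie in no hyperplane. Then the projection problem is NP-hard, even when all targets lie in a ball that depends only on the arrangement and $\alpha$.*

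The proof, in Appendix C, is a reduction from Subset Sum. Since the constraints are fixed, the numbers must be encoded in the targets.

The trajectory approaches a facet of the convex hull of the centres as quickly as the barriers allow. A ball off that facet prevents it from jumping to the other side. In each block of three steps it makes one of two equally cheap sideways excursions. The active barrier changes during the excursion, which leaves a lasting offset in the distance to the obstacles. These offsets add up to a subset sum, and the last target tests that sum.

*Remark 2.* This is weak NP-hardness: the reduction uses an exponentially distant $x^0$ and an exponentially small $\varepsilon$. For fixed $d$, dynamic programming on a grid finds a trajectory with $J\le J^*+\varepsilon$ and slacks at least $-\varepsilon$. Its running time is polynomial in $N$, $1/\varepsilon$ and the magnitude of the data.

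### 4.3 Growing Dimension

When the dimension grows, the threshold between $d$ and $d+1$ balls appears with bounded data and modest accuracy.

**Theorem 4.3.** *Fix a rational $\alpha\in(0,1)$, and let $d$ and the arrangement be part of the input. The projection problem is NP-hard with $d+1$ balls, horizon $N=2$ and $\varepsilon=1/\mathrm{poly}(d)$. This holds with all centres, radii, targets and $x^0$ bounded by an absolute constant.*

The proof is in Appendix D.

## 5 Alternatives to the Projection

### 5.1 Constraints in Expectation

One reverse step has a Gaussian law $\mathcal N(z,\beta I)$. Let $q_\beta$ solve (2) for this reference law.

**Theorem 5.1.** *The following hold as $\beta\to0$.*

*(a) If the centres lie in a hyperplane containing no $z^\tau$, the projection of $z$ is unique and $q_\beta$ converges weakly to the point mass there.*

*(b) If the centres lie in no hyperplane, then for $N=1$ there is a nonempty open set of inputs $(x^0,z)$ for which $\tilde J^*<J^*$ and $q_\beta$ converges to a nondegenerate Gaussian. For these inputs the probability of collision has a positive limit.*

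The proof is in Appendix E. In case (b), the constraints are met on average by adding variance. Theorems 4.1 and 5.1 also show, with no complexity assumption, that (4) is exact for all inputs if and only if the centres lie in a hyperplane.

### 5.2 A Merged Barrier

Put $h=\min_jh_j$ and

$$\mathcal C_{\min}=\{x:h(x^\tau)\ge\gamma h(x^{\tau-1})\text{ for all }\tau\}.$$

This set contains $\mathcal C$, and its trajectories still consist of safe states.

**Theorem 5.2.** *For every fixed arrangement and rate, the projection problem with $\mathcal C_{\min}$ in place of $\mathcal C$ is solvable in polynomial time.*

Consecutive states now interact through a single scalar. The problem becomes an isotonic regression with nonconvex losses, which we solve in Appendix F.

## 6 Related Work

**Barrier Constraints in Planning.** Problem (3) comes from [1], which does not study its complexity. DCBFs have also been used in predictive control [6] and diffusion guidance [9]. Their nonconvexity is commonly handled by iterated linearization [7] or by convex inner approximations of the safe set [8]. Those methods do not in general return the global projection. Composing barriers by a minimum is an established device [10].

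**Exact Relaxations.** Recovering a solution by moving along a common null direction is a known mechanism, developed in general form by Burer and Ye [11] and by Wang and Kılınç-Karzan [12]. Theorem 4.1 is an application of that mechanism. Graesdal et al. [13] study semidefinite relaxations of collision-free motion planning. The new part here is the converse: outside the hyperplane case, no polynomial-time method succeeds unless $\mathrm P=\mathrm{NP}$.

**Complexity of Planning and Quadratic Programs.** Minimizing a quadratic over one point subject to a fixed number of ball and reverse-ball constraints takes polynomial time [14]. Classical planning lower bounds encode the instance in the obstacles [15]. Subset Sum reductions for sparse polynomial programs encode it in the constraints [16], and the hardness of barrier verification encodes it in the barrier [18]. Theorem 4.2 has none of these freedoms. The proof of Theorem 4.3 adapts the idea of norm maximization over a parallelotope [17]. The proof of Theorem 5.2 uses the block structure familiar from isotonic regression [19].

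## 7 Conclusions

For ball obstacles in dimension at least two, the complexity of DCBF trajectory projection is determined by whether the centres lie in a hyperplane. Neither the radii nor the rate $\alpha\in(0,1)$ matter. In the hard case, expectation constraints can lose safety, whereas merging the barriers keeps safety and restores polynomial time. The lower bounds are worst-case statements and do not describe typical denoising iterates. We leave open the case $d=1$, families of ellipsoids, and whether Theorem 4.2 persists in a bounded workspace.

## Appendix A. Proof of Theorem 4.1

Clearly $\tilde J^*\le J^*$. Translate so that the hyperplane is $e^\perp$, and let $(y,s)$ be feasible for (4).

The equation $|y^\tau+\vartheta e|^2=s_\tau$ has a root $\vartheta\ge0$ and a root $\vartheta\le0$. Choose a root $\vartheta_\tau$ with $\vartheta_\tau\,e\cdot z^\tau\ge0$, and set $x^\tau=y^\tau+\vartheta_\tau e$. Since $c_j\cdot e=0$,

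$$S_j^\tau(x)=\tilde S_j^\tau(y,s),\qquad J(x)=\tilde J(y,s)-2\sum_\tau\vartheta_\tau\,e\cdot z^\tau\le\tilde J(y,s). \tag{5}$$

Hence $J^*=\tilde J^*$.

The point $y^\tau=x^0$, $s_\tau=|x^0|^2+1$ satisfies every inequality of (4) with margin at least $\alpha$. Sublevel sets are explicitly bounded, because

$$\tilde J=\sum_\tau\big(|y^\tau-z^\tau|^2+s_\tau-|y^\tau|^2\big).$$

We therefore have inner and outer balls of polynomial bit size, and the ellipsoid method [21] finds a feasible rational point within $\varepsilon/2$ of optimal in polynomial time.

Add $\varepsilon/(4N)$ to every $s_\tau$, so that all slacks are at least $\alpha\varepsilon/(4N)$. Apply (5) and round to polynomially many bits. The result is a rational $x\in\mathcal C$ with $J(x)\le J^*+\varepsilon$. ∎

## Appendix B. Two Lemmas

The first lemma lets the targets select which constraints are active, and then impose a secondary objective that need not be convex.

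**Lemma B.1.** *Let $A_1,\dots,A_N$ be nonempty sets of indices. Let $\bar S^\tau$ and $\bar c_\tau$ be the averages of $S_j^\tau$ and $c_j$ over $j\in A_\tau$. Let*

$$\Phi(x)=\sum_\tau\big(w_\tau|x^\tau|^2+\zeta^\tau\cdot x^\tau\big)+\mathrm{const},$$

*and let $\mu>0$ satisfy $\mu|w_\tau|\le\frac12$ for all $\tau$. With $\Lambda_{N+1}=0$, define*

$$\Lambda_\tau=1-\mu w_\tau+\gamma\Lambda_{\tau+1},\qquad z^\tau=\Lambda_\tau\bar c_\tau-\gamma\Lambda_{\tau+1}\bar c_{\tau+1}-\tfrac\mu2\zeta^\tau .$$

*Then $\frac12\le\Lambda_\tau\le\frac3{2\alpha}$ for $\tau\le N$, and there is a constant $J_0$ such that*

$$J(x)=J_0+\sum_\tau\Lambda_\tau\bar S^\tau(x)+\mu\Phi(x)\quad\text{for all }x. \tag{6}$$

*Proof.* The bounds follow by backward induction. By (1), the coefficient of $|x^\tau|^2$ on the right of (6) is $\Lambda_\tau-\gamma\Lambda_{\tau+1}+\mu w_\tau=1$, and the coefficient of $x^\tau$ is $-2z^\tau$. ∎

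The second lemma is the standard existence of a vertex in a power diagram [20].

**Lemma B.2.** *Let $G$ be a nonempty set of indices whose centres have affine hull $H$. There is a rational $o\in H$ such that the centres indexed by $V=\operatorname{arg\,min}_{j\in G}h_j(o)$ also have affine hull $H$.*

*Proof.* Consider the rational polyhedron $\{(y,s)\in H\times\mathbb R:s\ge2c_j\cdot y-b_j,\ j\in G\}$. Let $I\subseteq G$ be nonempty. A nonzero direction $(w,t)$, with $w$ parallel to $H$ and $t=2c_j\cdot w$ for all $j\in I$, exists exactly when the centres of $I$ fail to span $H$ affinely.

Taking $I=G$ shows that the polyhedron contains no line, so it has a vertex $(o,s)$. The active set at this vertex is $V$. Taking $I=V$ finishes the proof. ∎

## Appendix C. Proof of Theorem 4.2

We reduce from Subset Sum [23]. Given positive integers $a_1,\dots,a_n,K$, one must decide whether $\sum_i\chi_ia_i=K$ for some $\chi\in\{0,1\}^n$. Let $L$ be the bit length of the instance, and put $N=3n$.

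Constants $C,C_0$ depend only on the arrangement and $\alpha$, and $C$ may change from line to line. The construction has one large parameter $R$. We write $O^*(R^c)$ for a quantity of norm at most $2^{P(L)}R^c$ whenever $R\ge2^{P(L)}$, where the polynomial $P$ depends only on the arrangement and $\alpha$. "For large $R$" means for $R\ge 2^{P(L)}$. In particular, $N$ and $\gamma^{-N}$ are $O^*(1)$. We make finitely many such estimates, each uniform in $\tau$, so one polynomial serves for all.

### C.1 Coordinates

Choose a facet of the convex hull of the centres, with hyperplane $H$ and outer unit normal $e$. Put $G=\{j:c_j\in H\}$. By hypothesis, some index lies outside $G$.

Apply Lemma B.2 and translate $o$ to the origin, so that $H=e^\perp$. For some number $b$,

$$c_j\cdot e<0\ \ (j\notin G),\qquad b_j=b\ \ (j\in V),\qquad b_j>b\ \ (j\in G\setminus V).$$

Inside $H$, choose a facet of $\operatorname{conv}\{c_j:j\in V\}$, with outer unit normal $f\in H$. For $d=2$ this facet is an endpoint of a segment. Let $A\subset V$ index the centres on it. Their differences span $\{e,f\}^\perp$.

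Fix an index $+$ in $A$, and an index $-$ that minimizes $c_j\cdot f$ over $V$. Then $\delta=(c_+-c_-)\cdot f>0$. Set

$$A_\tau=A\ \text{ if }3\nmid\tau,\qquad A_\tau=\{-\}\ \text{ if }3\mid\tau.$$

Take $x^0=Re$, which is safe for large $R$, and define

$$\rho_\tau=\sqrt{\gamma^\tau(R^2+b)-b}=\gamma^{\tau/2}R+O^*(R^{-1}).$$

For any trajectory write

$$x^\tau=\rho_\tau e+\gamma^\tau\xi^\tau,\qquad \sigma_\tau=\gamma^{-\tau}\big(|x^\tau|^2-\rho_\tau^2\big)=2\rho_\tau\,e\cdot\xi^\tau+\gamma^\tau|\xi^\tau|^2. \tag{7}$$

Thus $\xi^0=0$ and $\sigma_0=0$. Since $\rho_\tau^2-\gamma\rho_{\tau-1}^2=-\alpha b$, equation (1) becomes

$$\gamma^{-\tau}S_j^\tau=\sigma_\tau-\sigma_{\tau-1}-2c_j\cdot(\xi^\tau-\xi^{\tau-1})+\gamma^{-\tau}\kappa_j^\tau, \tag{8}$$

where

$$\kappa_j^\tau=\alpha(b_j-b)-2(c_j\cdot e)(\rho_\tau-\gamma\rho_{\tau-1}).$$

The term $\kappa_j^\tau$ is zero for $j\in V$ and a positive constant for $j\in G\setminus V$. For $j\notin G$ it is at least $2^{-P(L)}R$, because $\sqrt\gamma>\gamma$.

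### C.2 A State Is Controlled by Its Neighbours

The next lemma is where a centre outside $H$ is needed.

**Lemma C.1.** *There is $C_0$ such that the following holds for large $R$. If $x\in\mathcal C$, $1\le\tau<N$ and $S_+^\tau,S_+^{\tau+1}\le\gamma^N$, then*

$$|\xi^\tau|\le C_0\big(|\xi^{\tau-1}|+|\xi^{\tau+1}|+1\big).$$

*Proof.* Put $D=\gamma^\tau(|\xi^{\tau-1}|+|\xi^{\tau+1}|+1)$, and write $x^\tau=ue+t$ with $t\in H$. We must show $|t|+|u-\rho_\tau|\le CD$.

For $j\in V$ and $\tau'\in\{\tau,\tau+1\}$, equation (8) gives

$$2\gamma^{\tau'}(c_+-c_j)\cdot(\xi^{\tau'}-\xi^{\tau'-1})=S_j^{\tau'}-S_+^{\tau'}\ge-\gamma^N.$$

The two choices of $\tau'$ bound $(c_+-c_j)\cdot t$ below by $-CD$ and above by $CD$. The vectors $c_+-c_j$ span $H$, so $|t|\le CD$.

For large $R$ we have $1\le\rho_\tau\le\rho_{\tau-1}\le C\rho_\tau$. By (7), $\gamma^\tau|\sigma_{\tau-1}|\le C(\rho_\tau D+D^2)$. Since $c_+\in H$, equation (8) with $j=+$ gives the same bound for $\gamma^\tau|\sigma_\tau|$. Therefore

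$$|u^2-\rho_\tau^2|=\big|\gamma^\tau\sigma_\tau-|t|^2\big|\le C(\rho_\tau D+D^2).$$

The quantity $\big||u|-\rho_\tau\big|$ is at most both $|u^2-\rho_\tau^2|/\rho_\tau$ and $|u^2-\rho_\tau^2|^{1/2}$. Use the first bound if $D\le\rho_\tau$ and the second otherwise. This gives $\big||u|-\rho_\tau\big|\le CD$, which settles the case $u\ge0$.

Now suppose $u<0$, and take $j\notin G$. By (1),

$$2(c_+-c_j)\cdot(x^\tau-\gamma x^{\tau-1})+\alpha(b_j-b)=S_j^\tau-S_+^\tau\ge-1.$$

Since $(c_+-c_j)\cdot e>0$, it follows that $u\ge\gamma\rho_{\tau-1}-C(D+1)$. As $u<0$, we get $\rho_\tau\le C(D+1)$, and hence $\rho_\tau\le2CD$ for large $R$. Then $|u-\rho_\tau|\le\big||u|-\rho_\tau\big|+2\rho_\tau$ is again at most a constant times $D$. ∎

### C.3 The Instance

Fix a positive integer $\ell\ge6C_0^2$. Multiply all $a_i$ and $K$ by a rational $\eta>0$, with $1/\eta=O^*(1)$, so that $a_i\le1$ and

$$2(\ell+1)a_i\max_{k,k'}|c_k-c_{k'}|\le\alpha(b_j-b)\quad\text{for all }i\text{ and all }j\in G\setminus V. \tag{9}$$

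Every subset sum now either equals $K$ or differs from it by at least $\eta$. Define

$$\sigma^*=2\delta\Big(K+\ell\sum_ia_i\Big),\qquad \xi^*=\gamma^{-N}\Big(\sqrt{\rho_N^2+\gamma^N\sigma^*}-\rho_N\Big)e=O^*(R^{-1}).$$

By (7), $\xi^N=\xi^*$ implies $\sigma_N=\sigma^*$. Put

$$\Gamma_i=(\ell+1)^2|\xi^{3i-1}-\ell a_if|^2+2\ell(\ell+1)a_i\,f\cdot\xi^{3i-2}-(2\ell+1)|\xi^{3i-2}|^2,$$

$$\Phi=\sum_{i=1}^n\Gamma_i+R\sum_{i=1}^{n-1}|\xi^{3i}|^2+R^4|\xi^N-\xi^*|^2.$$

As a function of $x$, this has the form required by Lemma B.1, with $w_\tau=O^*(R^4)$ and $\zeta^\tau=O^*(R^5)$. Apply that lemma with $\mu=R^{-6}$. For large $R$, the resulting targets satisfy $|z^\tau|\le C$.

When $\xi^{3i-2}=pf$ and $\xi^{3i-1}=qf$, write $\Gamma_i=g_i(p,q)$. This function is concave in $p$, and direct expansion gives

$$g_i(0,q)=(\ell+1)^2(q-\ell a_i)^2,\qquad g_i(q,q)=\ell^2\big(q-(\ell+1)a_i\big)^2. \tag{10}$$

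Consequently,

$$g_i(p,q)\ge\min_{\chi\in\{0,1\}}\big(q-(\ell+\chi)a_i\big)^2\quad\text{for }0\le p\le q. \tag{11}$$

### C.4 A Subset Gives a Cheap Trajectory

Suppose $\sum_i\chi_ia_i=K$. Put $q_i=(\ell+\chi_i)a_i$, $\theta_0=0$ and

$$(\theta_{3i-2},\theta_{3i-1},\theta_{3i})=(\chi_iq_i,\ q_i,\ 0).$$

Pick $j_\tau\in A_\tau$ and define

$$\sigma_\tau=\sigma_{\tau-1}+2(c_{j_\tau}\cdot f)(\theta_\tau-\theta_{\tau-1}),\qquad x^\tau=\gamma^\tau\theta_\tau f+\sqrt{\rho_\tau^2+\gamma^\tau\sigma_\tau-\gamma^{2\tau}\theta_\tau^2}\;e.$$

These $\sigma_\tau$ agree with (7) and are $O^*(1)$. Hence $\xi^\tau=\theta_\tau f+O^*(R^{-1})e$. Also $\sigma_N=2\delta\sum_iq_i=\sigma^*$, so $\xi^N=\xi^*$.

For $j\in G$, equation (8) reads

$$\gamma^{-\tau}S_j^\tau=2\big((c_{j_\tau}-c_j)\cdot f\big)(\theta_\tau-\theta_{\tau-1})+\gamma^{-\tau}\alpha(b_j-b).$$

We check the slacks in turn.

- For $j\in A_\tau$, the slack is zero.
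- For $j\in V$, it is nonnegative. When $\theta$ increases, $j_\tau$ maximizes $c_j\cdot f$ over $V$. When $\theta$ decreases, $j_\tau$ minimizes it.
- For $j\in G\setminus V$, it is nonnegative by (9).
- For $j\notin G$, the positive term $\kappa_j^\tau$ dominates (8) for large $R$.

Thus $x\in\mathcal C$. By (10), $\Gamma_i=O^*(R^{-2})$, and so $\Phi(x)=O^*(R^{-1})$. For large $R$, equation (6) gives

$$J^*\le J_0+\tfrac12\mu R^{-1/2}. \tag{12}$$

### C.5 A Cheap Trajectory Gives a Subset

Suppose that some $x\in\mathcal C$ satisfies

$$J(x)\le J_0+\mu R^{-1/2}. \tag{13}$$

*Step 1: the selected slacks are small.* Evaluating (6) at $\xi=0$ gives $J_0=O^*(R^2)$. The targets are bounded, so (13) gives $\xi^\tau=O^*(R)$. Hence $\Phi(x)\ge\sum_i\Gamma_i\ge-O^*(R^2)$. All slacks are nonnegative, so (6) and (13) imply

$$\Phi(x)\le R^{-1/2},\qquad S_j^\tau=O^*(R^{-4})\quad(j\in A_\tau). \tag{14}$$

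*Step 2: the trajectory is localized.* By (14), Lemma C.1 applies at each $\tau=3i-2$. Since $\ell\ge6C_0^2$,

$$(2\ell+2)|\xi^{3i-2}|^2\le\ell(\ell+1)\big(|\xi^{3i-3}|^2+|\xi^{3i-1}|^2+1\big).$$

Substitute this into $\Gamma_i$ and absorb the linear terms, using $a_i\le1$. We obtain

$$\Gamma_i\ge\tfrac12\big(|\xi^{3i-2}|^2+|\xi^{3i-1}|^2\big)-C\big(1+|\xi^{3i-3}|^2\big).$$

For large $R$, the terms $R|\xi^{3i}|^2$ of $\Phi$ absorb the negative quadratic terms. Now (14) and $\xi^*=O^*(R^{-1})$ give

$$\xi^\tau=O^*(1),\qquad \xi^{3i}=O^*(R^{-1/2}),\qquad \xi^N-\xi^*=O^*(R^{-2}). \tag{15}$$

*Step 3: each block makes a binary choice.* Summing (8) with $j\in A_\tau$ gives $\sigma_\tau=O^*(1)$. By (7), $e\cdot\xi^\tau=O^*(R^{-1})$.

Let $3\nmid\tau$. Subtracting (8) for two indices of $A$ shows that the component of $\xi^\tau-\xi^{\tau-1}$ in $\{e,f\}^\perp$ is $O^*(R^{-4})$. Subtracting it for the indices $-$ and $+$, and using $S_-^\tau\ge0$, then gives

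$$f\cdot(\xi^\tau-\xi^{\tau-1})\ge-O^*(R^{-4}).$$

Together with (15), these estimates give numbers $0\le p_i\le q_i=O^*(1)$ such that

$$\xi^{3i-2}=p_if+O^*(R^{-1/2}),\qquad \xi^{3i-1}=q_if+O^*(R^{-1/2}).$$

Therefore $\sum_ig_i(p_i,q_i)\le\Phi(x)+O^*(R^{-1/2})$. By (11) and (14), there is $\chi\in\{0,1\}^n$ with

$$q_i=(\ell+\chi_i)a_i+O^*(R^{-1/4}).$$

*Step 4: the choices sum to $K$.* Summing (8) over one block gives

$$\begin{aligned}\sigma_{3i}-\sigma_{3i-3}&=2c_+\cdot(\xi^{3i-1}-\xi^{3i-3})+2c_-\cdot(\xi^{3i}-\xi^{3i-1})+O^*(R^{-4})\\&=2\delta q_i+O^*(R^{-1/2}).\end{aligned}$$

On the other hand, (7) and (15) give $\sigma_N=\sigma^*+O^*(R^{-1})$. Hence $\sum_i\chi_ia_i=K+O^*(R^{-1/4})$. For large $R$ the error is smaller than $\eta$, so $\sum_i\chi_ia_i=K$.

### C.6 Bit Size

Yes-instances satisfy (12), while no-instances have $J^*>J_0+\mu R^{-1/2}$. The gap is $\frac12R^{-13/2}$.

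Let $\nu$ be a fixed rational positive multiple of $e$. Take $R=2^k|\nu|$ with $k$ a sufficiently large polynomial in $L$. Then $x^0=2^k\nu$ is rational.

The targets and $J_0$ are given by explicit formulas with square roots, so they can be computed to polynomially many bits in polynomial time. The function $\sqrt{J^*}=\operatorname{dist}(z,\mathcal C)$ is $1$-Lipschitz in $z$ and is $O^*(R)$. Rounding $z$ to within $R^{-8}$ therefore changes $J^*$ by $O^*(R^{-7})$. Solving the rounded instance with a rational $\varepsilon\in[R^{-8},R^{-7}]$ decides Subset Sum. ∎

## Appendix D. Proof of Theorem 4.3

We reduce from unweighted Max Cut [23]. Take a graph with $k$ vertices, $E$ edges and maximum cut $\mathrm{mc}$. Let $B$ be its oriented edge-vertex incidence matrix, so $B\mathbf1=0$.

Put $d=k+E+1$, and write points as $x=(\chi,\omega,u)\in\mathbb R^k\times\mathbb R^E\times\mathbb R$. Define $Mx=(\chi,\omega-B\chi,u)$ and

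$$h_0(x)=|x|^2-1,\qquad h_j(x)=h_0(x)+2(Mx)_j\quad(1\le j\le d).$$

These describe $d+1$ balls with $|c_j|\le\sqrt3$ and $r_j\le2$. The state $x^0=(0,0,1)$ is safe, and

$$S_j^\tau=S_0^\tau+2\big(M(x^\tau-\gamma x^{\tau-1})\big)_j. \tag{16}$$

In this appendix, $O(\cdot)$ hides factors polynomial in $d$, and $\eta$ is a sufficiently small inverse polynomial in $d$. Write $x^1=(\chi,\omega,u)$ and set

$$x^*=\big(\gamma\eta\mathbf1,\,0,\,\sqrt{1-k\gamma^2\eta^2}\big),\qquad \Phi=2u+\eta\,\mathbf1\cdot\chi+\eta^{-6}|x^2-x^*|^2.$$

Apply Lemma B.1 with $A_1=A_2=\{0\}$ and $\mu=\eta^7$. The targets have norm at most $1$.

For $\chi\in[0,\eta]^k$, consider the trajectory

$$x^1=\big(\chi,\,B\chi,\,\sqrt{1-|\chi|^2-|B\chi|^2}\big),\qquad x^2=x^*. \tag{17}$$

It has $S_0^1=S_0^2=0$, and by (16) it is feasible. Its secondary cost is

$$\Phi=2-Q(\chi)+O(\eta^4),\qquad Q(\chi)=|\chi|^2-\eta\,\mathbf1\cdot\chi+|B\chi|^2.$$

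The function $Q$ is convex, so its maximum on the cube is attained at a vertex and equals $\eta^2\mathrm{mc}$.

Conversely, let $x$ be optimal. Comparison with (17) shows that $x=O(1)$ and that the right side of (6) is at most $J_0+3\mu$. Hence $S_0^\tau=O(\eta^7)$ and $x^2-x^*=O(\eta^3)$. By (16),

$$\gamma Mx^0\le Mx^1\le\gamma^{-1}Mx^*$$

holds coordinatewise up to $O(\eta^3)$. In particular $u>0$. Since also $|x^1|^2=1+S_0^1$, the point $x^1$ is within $O(\eta^3)$ of one of the form (17). Thus $\Phi(x)\ge2-\eta^2\mathrm{mc}-O(\eta^3)$.

Combining the two directions,

$$J^*=J_0+\eta^7\big(2-\eta^2\mathrm{mc}+O(\eta^3)\big).$$

Round the targets to within $\eta^{10}$. The value of the rounded instance, to accuracy $\eta^{10}$, determines the integer $\mathrm{mc}$. ∎

## Appendix E. Proof of Theorem 5.1

For a law $q$ of finite divergence, put $y^\tau=\mathbb E_qx^\tau$, $s_\tau=\mathbb E_q|x^\tau|^2$ and $v_\tau=s_\tau-|y^\tau|^2$. Then $\mathbb E_qS_j^\tau=\tilde S_j^\tau$ and $\mathbb E_qJ=\tilde J$.

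Given these moments, the entropy is uniquely maximized by the product of the laws $\mathcal N(y^\tau,(v_\tau/d)I)$. Hence $q_\beta$ has this form, and its moments minimize

$$\tilde J-\beta d\sum_\tau\log v_\tau$$

over the feasible set of (4). A minimizer with all $v_\tau>0$ exists, by coercivity and the strictly feasible point of Appendix A.

Differentiate from this minimizer along the segment toward a solution of (4). Each $v_\tau$ is concave and nonnegative on the segment, so its derivative is at least $-v_\tau$. First-order optimality then gives $\tilde J\le\tilde J^*+\beta dN$. As $\beta\to0$, the moments therefore stay bounded, and every limit point solves (4).

(a) Suppose that a solution of (4) has some $v_\tau>0$. Then $\vartheta_\tau\ne0$ in Appendix A. Since $e\cdot z^\tau\ne0$, the inequality in (5) is strict, which is impossible. So every solution has $v=0$.

The midpoint of two distinct solutions would have some $v_\tau>0$, so the solution is unique. By Theorem 4.1, every projection lifts to this solution. This proves uniqueness and convergence.

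(b) Apply Lemma B.2 to all indices, and translate $o$ to the origin. Then $b_j=b$ for $j\in V$, and $b_j>b$ otherwise. Take any safe $x^0$ with $\gamma|x^0|^2>b$, and any $z$ in the interior of $\operatorname{conv}\{c_j:j\in V\}$. These inputs contain a nonempty open set.

Write $z=\sum_{j\in V}\lambda_jc_j$, with $\lambda_j>0$ and $\sum_j\lambda_j=1$. For $N=1$,

$$\tilde J=\sum_{j\in V}\lambda_j\tilde S_j^1+\mathrm{const}.$$

The point $y=\gamma x^0$, $s=\gamma|x^0|^2-\alpha b$ satisfies

$$\tilde S_j^1=\alpha(b_j-b)\ge0,\qquad v=\alpha(\gamma|x^0|^2-b)>0.$$

It is the only point where all slacks in $V$ vanish, because their centres affinely span $\mathbb R^d$. It is therefore the unique solution of (4). Since $v>0$ and the minimum in (3) is attained, $\tilde J^*<J^*$. Finally, $q_\beta\to\mathcal N(\gamma x^0,(v/d)I)$, which gives positive mass to every obstacle. ∎

## Appendix F. Proof of Theorem 5.2

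*Step 1: nearest points lie on finitely many lines.* For a nonempty index set $I$, let $F_I$ be the affine space on which the barriers $h_i$, $i\in I$, agree. Ignore $I$ if $F_I$ is empty. Let $o_I$ minimize their common value on $F_I$, so that

$$h_i(x)=h_i(o_I)+|x-o_I|^2\qquad(x\in F_I,\ i\in I).$$

Given a rational point $z\in\mathbb R^d$, choose a rational line $L_I\subseteq F_I$ through $o_I$ and the projection of $z$ onto $F_I$. If $F_I$ is a point, put $L_I=F_I$.

We claim that every nonempty level set of $h$ has a point nearest to $z$ that lies on some $L_I$ and satisfies $h=h_i$ for $i\in I$. The level set is compact. Choose a nearest point $x$ whose active set $I=\{j:h_j(x)=h(x)\}$ is largest.

If $\dim F_I\le1$ or $x=o_I$, the claim holds. Otherwise $x$ lies on a connected sphere $\Sigma\subset F_I$ centred at $o_I$. A neighbourhood of $x$ in $\Sigma$ lies in the level set, so $x$ locally minimizes the distance to $z$ on $\Sigma$. This puts $x$ on $L_I$, unless $z$ projects to $o_I$.

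In that remaining case, the distance is constant on $\Sigma$. No other barrier reaches the value $h(x)$ on $\Sigma$, since the first such point along a path from $x$ would contradict the maximality of $I$. Any point of $\Sigma\cap L_I$ then proves the claim.

*Step 2: reduction to piecewise polynomials.* Put $u_\tau=\gamma^{-\tau}h(x^\tau)$. The problem becomes

$$\min_{u_0\le u_1\le\dots\le u_N}\ \sum_{\tau=1}^N\phi_\tau(u_\tau),\qquad \phi_\tau(u)=\operatorname{dist}^2\big(z^\tau,\{h=\gamma^\tau u\}\big),$$

with $u_0\ge0$ fixed. The constant trajectory is feasible, so we may impose $u_N\le U$ for some $U$ of polynomial bit length.

The part of $L_I$ on which $h=h_i$ is cut out by rational linear inequalities. Split it at $o_I$. On each piece, the squared distance to $z^\tau$ has the form $P_1(u)+c\sqrt{P_2(u)}$, with $c$ rational and $P_1,P_2$ rational affine functions. By Step 1, $\phi_\tau$ is the minimum of a bounded number of such functions, each defined on a closed rational subinterval of $[u_0,U]$.

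Replace $\sqrt{P_2}$ by zero where $P_2$ is sufficiently small. On each remaining range $4^{k-1}\le P_2\le4^k$, replace it by a Taylor polynomial at $4^k$. This series has rational coefficients and converges at least geometrically, with ratio $3/4$.

Polynomially many pieces, of polynomial degree and bit size, achieve error $\varepsilon/(4N)$. Let $\psi_\tau$ be their pointwise minimum. It is lower semicontinuous, because each piece is continuous on a closed interval.

*Step 3: a polynomial set of candidates.* Cut $[u_0,U]$ at all endpoints of pieces and all crossings of distinct polynomials. On each open cell, every $\psi_\tau$ is a single polynomial. Let $W$ consist of the cut points together with the critical points, in each cell, of every nonconstant sum $\psi_\tau+\dots+\psi_{\tau'}$. The set $W$ has polynomial size.

Among the nondecreasing sequences that minimize $\sum_\tau\psi_\tau(u_\tau)$, choose one with the fewest distinct values outside $W$. Suppose that it has such a value. The indices sharing it form a block, whose common value can be moved slightly in either direction. The sum over this block thus has zero derivative there. By the definition of $W$, that sum is constant on the cell.

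Move the block until it meets a cut point or another block. By lower semicontinuity the cost does not increase, and the number of values outside $W$ falls. This is a contradiction, so some minimizer takes all its values in $W$.

Real roots of rational polynomials can be isolated, compared and approximated in time polynomial in degree, bit size and the number of digits requested [22]. Sort $W$, evaluate the pieces on it to within $\varepsilon/(4N)$, and find a cheapest nondecreasing sequence by dynamic programming. The selected pieces give algebraic points $x^\tau$ with $h(x^\tau)=\gamma^\tau u_\tau$ exactly. This trajectory lies in $\mathcal C_{\min}$, and its cost is within $\varepsilon$ of optimal. ∎
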